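# PRIMAL ATTAINMENT AND ORDER DOUBLING IN ENTROPY-LIKE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an entropy-like functional of at most linear growth, such as Burg's, is minimized over the densities on the $d$-dimensional torus with prescribed Fourier coefficients of order at most $n$ in each variable, the infimum need not be attained. This paper asks to what order the data must be extended before it is. For Legendre entropies and $d\ge3$ there is a gap: either the infimum is attained for all nonzero consistent data, or an open set of data has no extension of order below $2n$ for which it is attained. Order $2n$ suffices under a condition weaker than the one-dimensional attainment condition of Borwein and Lewis. In particular, for $d\ge 3$ the least denominator order that solves every rational covariance extension problem of order $n$ is exactly $2n$, whatever fixed order is allowed in the numerator. Any factor below two already fails for densities bounded above and away from zero uniformly in $n$.

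**Key words.** convex programming, entropy, moment problem, spectral estimation, rational covariance extension, nonnegative polynomial

**AMS subject classifications.** primary 90C25, 42A70; secondary 62M15, 14P10

## 1. Introduction

Multidimensional spectral estimation leads to the problem

$$
(\mathrm{EP}_n)\qquad
\begin{aligned}
\inf\quad&\int_T\phi(x(t))\,dt\\
\text{subject to}\quad&A_nx=b,\qquad x\ge0,\quad x\in L_1(T).
\end{aligned}
$$

Here $T$ is the $d$-dimensional torus and $\phi$ is strictly convex. The vector $A_nx$ lists the sine and cosine moments of $x$ at the frequencies in $\{-n,\dots,n\}^d$. Let $V_n$ denote the real trigonometric polynomials with these frequencies.

The duality theory of [Borwein and Lewis, 1991] proposes the solution $x=(\phi^*)'(-q)$, where $q\in V_n$ solves a finite-dimensional dual problem. That paper justifies the formula when $\phi$ is superlinear. On an interval it also does so when a certain constant $c$ attached to $\phi$ is positive, as it is for the entropy $\phi(u)=-\log u$ of [Burg, 1975]. The authors point out that their argument depends on the dimension.

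For Burg's entropy the formula reads $x=1/q$, the spectrum of a Gauss–Markov field of range $n$. It remains valid for $d=2$ [Woods, 1976]. For $d\ge3$ it can fail [Lang and McClellan, 1982], and the optimum then acquires a singular part. Such generalized solutions are well understood; see [Borwein and Lewis, 1993], [Csiszár and Matúš, 2012], and [Ringh, Karlsson, and Lindquist, 2016]. However, they do not supply what the method was designed to produce, namely a density of low order that fits the data. Finding a rational one is the covariance extension problem of [Kalman, 1981].

We therefore ask for the least $m$ such that every nonzero consistent $b$ is fitted by a density $(\phi^*)'(-q)$ with $q\in V_m$. Equivalently, to what order must the data be extended before the primal value is attained?

Examples of nonattainment show only that $m\ge n+1$, and we know of no better lower bound in the literature. In the other direction, power entropies have solutions $q^{-\nu}$ once $\nu\ge d/2$, which gives $m\le\lceil d/2\rceil n$ for Burg's entropy. Rational estimates of this kind are developed in [Zhu, Ferrante, Karlsson, and Zorzi, 2021] and [Zhu and Zorzi, 2023].

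Our main result (Theorem 4.6) concerns the entropies of Definition 2.1 in dimensions $d\ge3$. It says that **either $m=n$ or $m\ge2n$**, and an integral test decides which. For every entropy with $c>0$, the second alternative is the equality $m=2n$. For Burg's entropy we obtain

$$
m=n\quad(d\le2),\qquad\qquad m=2n\quad(d\ge3),
$$

and for $d\ge3$ no numerator of bounded order reduces this value.

The upper bounds are short and are proved in §2. The main work is the lower bound. We construct a measure, determined by its moments of order $n$, whose atoms lie in $n^d$ tight clusters of $2^d$ points. If densities of the required form approach this measure, a limit of the normalized polynomials $q$ has a degenerate zero at every atom. Near a suitable cluster, however, a polynomial of order below $2n$ looks like an algebraic polynomial of degree at most three in each variable, and nonnegativity lowers three to two.

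We thus need $2^d$ points at which no nonzero nonnegative polynomial of the latter kind can have only degenerate zeros. Counting equations does not produce them, since there are $3^d$ coefficients. We find the points in §3, prove the lower bound in §4, and treat particular entropies in §5.

## 2. Attainment

Throughout, $n\ge1$ and $T=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure. Measures are nonnegative, those on compact spaces are finite, and $\|\cdot\|$ is the supremum norm.

For a measure or density $\mu$ we regard $A_n\mu$ as the functional $p\mapsto\int p\,d\mu$ on $V_n$. These functionals form a closed convex cone $K_n$. Its interior consists of the functionals that are strictly positive on all nonzero nonnegative $p\in V_n$. Hence $A_nx\in\operatorname{int}K_n$ for every nonzero $x\ge0$ in $L_1(T)$. Conversely, every point of $\operatorname{int}K_n$ equals $A_nf$ for some continuous $f>0$, because such points form a dense convex subset of $K_n$.

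**DEFINITION 2.1.** An *entropy* is a closed convex function $\phi:\mathbb R\to(-\infty,\infty]$ that is infinite on $(-\infty,0)$, is finite, differentiable and strictly convex on $(0,\infty)$, and satisfies $\phi'(0+)=-\infty$ and $\lim_{u\to\infty}\phi(u)/u=0$. We write

$$
\chi(s)=(\phi^*)'(-s)=(\phi')^{-1}(-s)\quad(s>0),\qquad \chi(0)=\infty .
$$

Thus $\chi$ is a decreasing homeomorphism of $(0,\infty)$. Any finite limit of $\phi(u)/u$ can be reduced to zero by subtracting a linear function, since the constraints fix $\int x\,dt$. When the limit is infinite, attainment follows from [Borwein and Lewis, Thm. 4.8, 1991].

**LEMMA 2.2.** *Let $\phi$ be an entropy and $b\in\operatorname{int}K_n$. A feasible $x$ is optimal for $(\mathrm{EP}_n)$ if and only if $x=\chi(q)$ almost everywhere, for some nonnegative $q\in V_n$. There is at most one optimal solution.*

*Proof.* If $x=\chi(q)$ and $x'$ is feasible, integrating $\phi(x)\le\phi(x')+q(x'-x)$ shows that $x$ is optimal.

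Conversely, there is a positive continuous feasible function. By [Borwein and Lewis, Cor. 2.6, 1991], the primal value therefore equals $-\langle b,q\rangle-\int\phi^*(-q)\,dt$ for some $q\in V_n$. If $x$ attains this value, Fenchel's inequality is an equality almost everywhere, so $-q\in\partial\phi(x)$ and $x=\chi(q)$. Uniqueness follows from strict convexity. □

**DEFINITION 2.3.** The *attainment order* $m_\phi(d,n)$ is the least $m$ such that each $b\in\operatorname{int}K_n$ equals $A_n\chi(q)$ for some nonnegative $q\in V_m$ with $\chi(q)\in L_1(T)$. It is infinite if there is no such $m$.

If $q\in V_m$, then by Lemma 2.2 the density $\chi(q)$ is determined by its moments of order $m$. Since $\operatorname{int}K_n$ is open, it follows that $m_\phi(d,n)\ge n$. For $m\ge n$, the condition in the definition says that each $b$ extends to data of order $m$ for which $(\mathrm{EP}_m)$ has an optimal solution.

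We will use the integral tests

$$
(\mathrm I_k)\qquad\qquad\int_0^1\chi(r^2)\,r^{k-1}\,dr=\infty .
$$

Part (i) of the next result is an attainment criterion of the type found in [Borwein and Lewis, 1993]. One proof covers both parts. Topological existence proofs in covariance extension go back to Georgiou; see [Georgiou, 1987].

**THEOREM 2.4.** *Let $\phi$ be an entropy and $b\in\operatorname{int}K_n$.*

(i) *If $(\mathrm I_d)$ holds, then $b=A_n\chi(q)$ for some strictly positive $q\in V_n$.*

(ii) *If $(\mathrm I_1)$ holds, then $b=A_n\chi(q)$ for some strictly positive $q\in V_{2n}$.*

*Proof.* Let $b_0=\langle b,1\rangle$, let $W$ consist of the elements of $V_n$ with mean zero, and write $\bar p=p-\min p$. By compactness and homogeneity there is a $\delta>0$ with

$$
(2.5)\qquad\langle b,\bar p\rangle\ge3\delta b_0\|p\|\qquad\text{for all }p\in W.
$$

Put $h_p=\bar p$ in case (i), and $h_p=(\bar p-\delta\|p\|)^2$ in case (ii).

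We claim that $\int\chi(h_p)\,dt=\infty$. This is clear if $p=0$, so suppose $p\ne0$. In case (i), $h_p(t)\le C|t-t_0|^2$ near a minimizer $t_0$ of $p$, and $(\mathrm I_d)$ applies. In case (ii), the function $\bar p-\delta\|p\|$ takes both signs, by (2.5). Join a point where it is positive to a point where it is negative by a segment. Every nearby translate of the segment contains a zero, and along that translate $h_p$ is at most a constant times the squared distance to the zero. The claim follows from $(\mathrm I_1)$ and Fubini's theorem.

Consequently $\int\chi(\eta+h_p)\,dt$ decreases strictly from $\infty$ to $0$ as $\eta$ runs over $(0,\infty)$. It is jointly continuous in $(\eta,p)$, so it equals $b_0$ at a unique $\eta(p)>0$, which depends continuously on $p$. Let $x_p=\chi(\eta(p)+h_p)$. Splitting $T$ according to whether $\bar p\le2\delta\|p\|$, we obtain

$$
\langle b-A_nx_p,\,p\rangle=\langle b,\bar p\rangle-\int\bar p\,x_p\,dt\ \ge\ \|p\|\Big(\delta b_0-2\sup_{\{\bar p>2\delta\|p\|\}}x_p\Big).
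$$

On the set in the supremum, $h_p\to\infty$ uniformly as $\|p\|\to\infty$. The right side is therefore positive on a large Euclidean sphere in $W$. By Brouwer's theorem, $b-A_nx_p$ vanishes on $W$ for some $p$. It also vanishes on the constants, so $q=\eta(p)+h_p$ is as required. □

## 3. A rigid face

In this section $d\ge3$. Let $\mathcal L$ and $\mathcal Q$ be the real polynomials in $y\in\mathbb R^d$ of degree at most one and two, respectively, in each variable. We regard $\mathbb R^d$ as the subset $(-\pi,\pi)^d$ of $T$ by setting $y_j=\tan(t_j/2)$. Then

$$
Q\mapsto\tilde Q=Q(y)\Big/\prod_j(1+y_j^2)
$$

is an isomorphism of $\mathcal Q$ onto $V_1$ that preserves nonnegativity.

Let $\Omega=\{0,1\}^d$. For $v\in\Omega$, let $c_v(Q)$ be the coefficient of $y^{2v}$ in $Q$. The vertices of the Newton polytope of a nonnegative polynomial have even coordinates and carry positive coefficients [Reznick, 1978]. Hence:

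(3.1) If $0\le Q\in\mathcal Q$, then all $c_v(Q)\ge0$, and the exponents of $Q$ lie in $\operatorname{conv}\{2v\mid c_v(Q)>0\}$.

In particular, $\max_vc_v(Q)>0$ if such a $Q$ is nonzero. By compactness, a family of nonnegative elements of $\mathcal Q$ is bounded whenever the coefficients $c_v$ are bounded.

We start from a polynomial derived from the arithmetic-geometric mean inequality, as in [Reznick, 1989]. Let $\mathbf 1$ denote a vector of ones and $e_j$ the unit vectors. Put $\sigma_0=\{\mathbf 1,e_1,\dots,e_d\}\subset\Omega$, an affinely independent set, and $y_0=y_1y_2\cdots y_d$.

*Example* 3.2. The polynomial

$$
g(y)=(d-2)y_0^2+y_1^2+\dots+y_d^2-2(d-1)y_0
$$

is nonnegative, since its $2d-2$ squares have geometric mean $|y_0|$. Its zeros off the coordinate hyperplanes form the group

$$
E=\{y\in\{-1,1\}^d\mid y_0=1\}.
$$

In the coordinates $\log|y_j|$, its Hessian at each point of $E$ is $4I+(2d-6)\mathbf 1\mathbf 1^T$, which is positive definite. The set $E$ affinely spans $\mathbb R^d$, because $1,y_1,\dots,y_d$ are distinct characters of $E$. For $d=3$, inverting the variables turns $g$ into the quartic of [Choi and Lam, 1977].

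**LEMMA 3.3.** *Suppose $0\le Q\in\mathcal Q$, that $c_v(Q)=0$ for $v\notin\sigma_0$, and that $Q$ vanishes at $d+1$ affinely independent points of $E$. Then $Q$ is a multiple of $g$.*

*Proof.* By (3.1), each exponent of $Q$ has the form $\beta=s\mathbf 1+\gamma$, where $s\ge0$, $\gamma\ge0$ and $s+\sum\gamma_j=2$. There are three cases.

- If $\min\beta_j=0$, then $s=0$ and $\sum\beta_j=2$.
- If $\min\beta_j=1$, then $s\le1$ and $\sum\beta_j=2+(d-1)s\le d+1$, so $\beta=\mathbf 1$ or $\beta=\mathbf 1+e_j$.
- Otherwise $\beta=2\cdot\mathbf 1$.

After subtracting a multiple of $g$ to remove the term in $y_0$, we are therefore left with $F(y_0,y_1,\dots,y_d)$, where $F$ is a quadratic form in $d+1$ variables.

This function of $y$ vanishes with its gradient at the given points. Writing $F_j$ for the partial derivatives of $F$, we have at those points

$$
y_jF_j+y_0F_0=0\quad(1\le j\le d),\qquad\sum_{j=0}^dy_jF_j=2F=0 .
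$$

Hence $(d-1)y_0F_0=0$, and all the $F_j$ vanish. The linear map $\nabla F$ thus annihilates $d+1$ linearly independent vectors $(1,y)$, so $F=0$. □

We next replace the hypotheses $c_v(Q)=0$ by zeros of $Q$, using one zero for each $v\notin\sigma_0$. The zeros must together generate a face of $K_1$.

The degeneration we use is that of patchworking [Viro, 1984], which is applied to isolated real zeros in [Brugallé, Degtyarev, Itenberg, and Mangolte, 2019]. Here it supplies only approximate zeros. An exact face is then extracted by a linear program, using the dimension bound of [Dubins, 1962].

**THEOREM 3.4.** *For each $d\ge3$ there is a set $Y\subset\mathbb R^d$ of $2^d$ points with the following properties.*

(a) *Every real function on $Y$ is the restriction of an element of $\mathcal L$.*

(b) *If $\mu$ and $\mu'$ are measures on $T$ with $A_1\mu=A_1\mu'$, and $\mu'$ is supported on $Y$, then so is $\mu$.*

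(c) *Every nonzero nonnegative $Q\in\mathcal Q$ vanishing on $Y$ has a positive definite Hessian at some point of $Y$.*

*Proof. Step* 1: *a triangulation.* Order $\Omega$ so that $\sigma_0$ comes first, followed by $v_1,v_2,\dots$. Form the placing triangulation of the cube: begin with $\operatorname{conv}\sigma_0$, and join each $v_i$ in turn to the boundary $(d-1)$-simplices visible from it. Call the vertex sets of the $d$-simplices *cells*. The cell $\sigma_0$ has *type* $0$, and those created with $v_i$ have *type* $i$. Every type occurs, since $v_i$ lies outside the convex hull of its predecessors. A cell of type $i\ge1$ has the form $F\cup\{v_i\}$, where $F$ is a proper subset of a cell of lower type.

Placing triangulations are regular [De Loera, Rambau, and Santos, §4.3, 2010]. This means that there is a function $\omega:\Omega\to\mathbb R$ and, for each cell $\sigma$, an affine function $l_\sigma$ such that $l_\sigma=\omega$ on $\sigma$ and $l_\sigma<\omega$ on $\Omega\setminus\sigma$. We may assume $l_{\sigma_0}=0$.

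*Step* 2: *a matrix.* We define a symmetric matrix $G$ indexed by $\Omega$, writing $G_F$ for its principal submatrices. Let $G_{\sigma_0}$ be diagonal, with entry $d-2$ at $\mathbf 1$ and entry $1$ at each $e_j$. For $i=1,2,\dots$, put $G_{uv_i}=-1$ for all $u$ preceding $v_i$, and

$$
G_{v_iv_i}=\max\{\mathbf 1^TG_F^{-1}\mathbf 1\mid F\cup\{v_i\}\text{ is a cell of type }i\}.
$$

We claim that for each cell $\sigma$, the matrix $G_\sigma$ is either positive definite, or positive semidefinite with kernel spanned by a strictly positive vector. In either case its proper principal submatrices are positive definite.

The claim holds for $\sigma_0$. If it holds for types below $i$, then each $G_F$ above is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative [Varga, 1962], so $G_F^{-1}\mathbf 1>0$. The Schur complement of $G_F$ in $G_{F\cup\{v_i\}}$ is nonnegative by construction. When it is zero, the kernel is spanned by $(G_F^{-1}\mathbf 1,1)$. This proves the claim.

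Call $\sigma$ *singular* if $G_\sigma$ is singular. There is a singular cell of each type $i\ge1$.

*Step* 3: *a degeneration.* For $0<\tau<1$ define

$$
N(y)=\sum_{v\in\Omega}\tau^{2\omega(v)}y^{2v},\qquad\xi_v=\frac{\tau^{\omega(v)}y^v}{\sqrt N},\qquad\zeta=\frac{y_0}N .
$$

The functions $\xi_u\xi_v$ and $\zeta$ are quotients of elements of $V_1$ by the strictly positive element $\tilde N$. Hence $\Gamma_\tau=(\pm\xi,\zeta)$ extends continuously to $T$, where $\pm\xi$ denotes a unit vector taken up to sign. We have

$$
(3.5)\qquad|\zeta|^{d-1}=|\xi_{\mathbf 1}|^{d-2}\,|\xi_{e_1}\cdots\xi_{e_d}| .
$$

Let $S$ be the compact set of all limits of points of $\Gamma_\tau(T)$ along sequences $\tau\to0$.

At each point of $S$, the support $U$ of $\xi$ is contained in a cell. Indeed, write the barycenter of $U$ as a convex combination $\sum_{v\in\sigma}\lambda_vv$ of the points of a cell $\sigma$. On all of $T$ we then have

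$$
\prod_{u\in U}|\xi_u|^{1/|U|}=\tau^\delta\prod_{v\in\sigma}|\xi_v|^{\lambda_v}\le\tau^\delta,
$$

where $\delta\ge0$ is the average of $\omega-l_\sigma$ over $U$. The left side has a positive limit along our sequence, so $\delta=0$ and $U\subset\sigma$.

Now consider, on $S$, the function

$$
H=\xi^TG\xi-2(d-1)\zeta .
$$

Suppose first that $U\ne\sigma_0$. Then $\zeta=0$ by (3.5). By Step 2, $H\ge0$, with equality exactly when $\pm\xi$ is the unit kernel vector of a singular cell. We give such a point the type of that cell.

Suppose next that $U=\sigma_0$. Along the approximating sequence, the ratios $|y^u/y^v|$ for $u,v\in\sigma_0$ have positive limits. A subsequence therefore converges to some $y\in\mathbb R^d$ with nonzero coordinates, and

$$
H=g(y)\Big/\sum_{v\in\sigma_0}y^{2v}\ge0,
$$

with equality exactly when $y\in E$. We give such a point type $0$. It determines $y$, since $\xi_{\mathbf 1}\xi_{e_j}=y_j/(d+1)$.

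Thus $H\ge0$ on $S$, and its zero set $S_0$ is finite. Each of the zeros just described does occur, as a limit of points of $\Gamma_\tau(T)$ as $\tau\to0$. For type $0$, keep $y\in E$ fixed. For a singular cell $\sigma$, choose $z>0$ so that $(z^v)_{v\in\sigma}$ is proportional to the kernel vector, which is possible by affine independence. Then take $y_j=\tau^{-\partial_jl_\sigma}z_j$.

*Step* 4: *constraints.* Define $2^d$ functions by

$$
a_{\mathbf 1}=1,\qquad a_{e_j}=\xi_{\mathbf 1}\xi_{e_j},\qquad a_{v_i}=\xi_{v_i}^2 .
$$

We construct a measure $\nu_0$ on $S_0$ with the following property.

(3.6) If $\nu$ is a measure on $S_0$ with $\int a_v\,d\nu=\int a_v\,d\nu_0$ for all $v$, then $\nu$ charges a point of each type $i\ge1$. It also charges $d+1$ points of type $0$ that correspond to affinely independent points of $E$.

Choose $\bar y\in\operatorname{conv}E$ outside every proper affine subspace spanned by points of $E$. Let $\nu_0$ consist of a probability measure on the points of type $0$ with barycenter $\bar y$, together with a mass $\theta^i$ at one point of each type $i\ge1$. Here $\theta>0$ is small.

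The function $a_{v_i}$ vanishes on types below $i$, is positive on type $i$, and takes values in $[0,1]$. Its $\nu_0$-integral therefore lies between two positive multiples of $\theta^i$. So any $\nu$ as in (3.6) gives mass $O(\theta^i)$ to type $i$. If it gave that type no mass, then $\int a_{v_i}\,d\nu$ would be $O(\theta^{i+1})$, which is impossible for small $\theta$. Finally, the type $0$ part of $\nu$ has mass $1+O(\theta)$ and barycenter $\bar y+O(\theta)$. For small $\theta$ its support affinely spans $\mathbb R^d$. This proves (3.6), and we fix $\theta$.

*Step* 5: *a linear program.* By Step 3 there are measures $\nu'_\tau$ on $T$ whose images under $\Gamma_\tau$ converge to $\nu_0$. Consider the problem

$$
\begin{aligned}
\inf\quad&\int(H\circ\Gamma_\tau)\,\tilde N\,d\mu\\
\text{subject to}\quad&\int(a_v\circ\Gamma_\tau)\,\tilde N\,d\mu=\int a_v\circ\Gamma_\tau\,d\nu'_\tau\quad(v\in\Omega),\qquad\mu\ge0 .
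\end{aligned}
$$

The objective and constraints are linear functions of $b=A_1\mu$. The feasible $b$ form a compact convex subset of $K_1$, because $a_{\mathbf 1}=1$ and $\tilde N>0$. The measure $\nu'_\tau/\tilde N$ is feasible, and its objective value tends to zero. Let $b_\tau=A_1\mu_\tau$ be an optimal extreme point of the feasible set.

Along a sequence $\tau\to0$, the images of $\tilde N\mu_\tau$ under $\Gamma_\tau$ converge weak* to a measure $\nu$ on $S$. It satisfies $\int H\,d\nu\le0$, so it is carried by $S_0$, and (3.6) applies.

We can therefore choose sets $Y_\tau\subset\operatorname{supp}\mu_\tau$ of $2^d$ points whose images converge to the $2^d$ points named in (3.6). At each of these limits the support of $\xi$ is a whole cell, and no cell lies in a facet of the cube. Hence for small $\tau$ the points of $Y_\tau$ have finite, nonzero coordinates $y_j$. Those of type $0$ converge to $d+1$ affinely independent points of $E$. We show that $Y=Y_\tau$ has the required properties for small $\tau$ in our sequence.

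*Step* 6: *proof of* (c). Suppose (c) fails along a subsequence, for polynomials $Q_\tau$. Put $\gamma_v=\tau^{-2\omega(v)}c_v(Q_\tau)$, and normalize so that $\max_v\gamma_v=1$. We may assume that each $\gamma_v$ converges. Let $v$ be the first element of $\Omega$ for which the limit is positive.

Suppose $v=v_i$, and let $z$ be the point of $Y_\tau$ of type $i$. In the nonnegative polynomial

$$
Q_\tau(z_1y_1,\dots,z_dy_d)/N(z),
$$

the coefficient of $y^{2u}$ is $\gamma_u\,\xi_u(z)^2$. The first factor tends to zero if $u$ precedes $v_i$, and the second does if $u$ follows $v_i$. For $u=v_i$ the product has a positive limit. By (3.1), these polynomials converge to a positive multiple of $y^{2v_i}$. This is impossible, since they all vanish at $y=\mathbf 1$.

Hence $v\in\sigma_0$. Since $\omega=0$ on $\sigma_0$ and $\omega>0$ elsewhere, a subsequence of the $Q_\tau$ converges to a nonzero polynomial satisfying the hypotheses of Lemma 3.3. The limit is a positive multiple of $g$. For small $\tau$, the Hessian of $Q_\tau$ is then positive definite at the points of type $0$, a contradiction.

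*Step* 7: *proof of* (a) *and* (b). Fix a $\tau$ for which (c) holds. If a nonzero $L\in\mathcal L$ vanished on $Y$, then $L^2$ would contradict (c). Since $\dim\mathcal L=2^d$, this proves (a). Let $L_z\in\mathcal L$, for $z\in Y$, be the Lagrange basis.

Let $\Phi$ be the face of $K_1$ that contains $b_\tau$ in its relative interior. As $b_\tau$ is extreme in a section of $K_1$ by $2^d$ linear equations, $\dim\Phi\le2^d$.

If $A_1\mu\in\Phi$, then $A_1\delta_t\in\Phi$ for every $t\in\operatorname{supp}\mu$, where $\delta_t$ is the unit point mass. To see this, restrict $\mu$ to shrinking neighborhoods of $t$, normalize, and use the fact that faces are closed. In particular, the vectors $A_1\delta_z$, $z\in Y$, lie in $\Phi$. Testing against the elements of $V_1$ corresponding to the $L_z^2$ shows that these vectors are linearly independent. They therefore span the linear hull of $\Phi$.

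Now let $\mu$ be as in (b), and let $t\in\operatorname{supp}\mu$. Then $A_1\mu\in\Phi$, so $A_1\delta_t=\sum_{z\in Y}\lambda_zA_1\delta_z$ for some real $\lambda_z$. The same test functions give $\lambda_z\ge0$. The nonnegative element $s\mapsto\sum_j(1-\cos(s_j-t_j))$ of $V_1$ vanishes only at $t$, so $\lambda_z=0$ unless $z=t$. Thus $t\in Y$. □

Properties (a) and (b) pass to the dilates $\varepsilon Y$, $\varepsilon>0$. For (a) this is clear. For (b), the dilation extends to a homeomorphism $\kappa$ of $T$, and $p\mapsto\rho\cdot(p\circ\kappa)$ is an automorphism of $V_1$, where

$$
\rho(t)=\prod_j\big(\cos^2(t_j/2)+\varepsilon^2\sin^2(t_j/2)\big)>0 .
$$

It suffices to pull both measures back by $\kappa$ and divide them by $\rho$.

## 4. Order doubling

We keep $d\ge3$ and return to the angular coordinates $t$. With $Y$ as in Theorem 3.4 and the arctangent taken coordinatewise, put

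$$
X_\varepsilon=2\arctan(\varepsilon Y)+2\pi\mathbb Z^d\subset\mathbb R^d .
$$

Let $B_\alpha$ be the space of bounded continuous real functions on $\mathbb R^d$ whose Fourier transforms are supported in $[-\alpha,\alpha]^d$. We recall some standard facts [Nikol'skii, Chap. 3, 1975]. Each $q\in B_\alpha$ extends to an entire function with $|q(z)|\le\|q\|\exp(\alpha\sum|\operatorname{Im}z_j|)$, and satisfies Bernstein's inequality $\|\partial_jq\|\le\alpha\|q\|$. Its restrictions to lines parallel to the axes belong to the corresponding space in one variable. Every bounded sequence in $B_\alpha$ has a subsequence converging locally uniformly, with all derivatives, to an element of $B_\alpha$.

The first lemma is a classical sampling inequality.

**LEMMA 4.1.** *For $0<\alpha<2$ there is a constant $C$ such that every $f\in B_\alpha$ of one variable satisfies*

$$
\|f\|\le C\max_{0\le i\le3}\ \sup_{k\in\mathbb Z}|f^{(i)}(2\pi k)| .
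$$

*Proof.* Otherwise, normalizing, translating by multiples of $2\pi$ and passing to a limit gives a nonzero $f\in B_\alpha$ with zeros of order at least four on $2\pi\mathbb Z$. The function $f(z)/\sin^4(z/2)$ is entire. Outside the unit discs centered on $2\pi\mathbb Z$ it is $O(e^{(\alpha-2)|\operatorname{Im}z|})$. By the maximum principle and Liouville's theorem it is zero, a contradiction. □

**PROPOSITION 4.2.** *Let $0<\alpha<2$. For all sufficiently small $\varepsilon>0$, every nonzero nonnegative $q\in B_\alpha$ vanishing on $X_\varepsilon$ has a positive definite Hessian at some point of $X_\varepsilon$.*

*Proof.* Suppose there is a counterexample $q$ for each term of a sequence $\varepsilon\to0$. For multi-indices $\beta$, put

$$
M_\beta=\varepsilon^{|\beta|}\sup_{k\in\mathbb Z^d}|\partial^\beta q(2\pi k)|,\qquad M=\max\{M_\beta\mid\beta\in\{0,1,2,3\}^d\}.
$$

If $\beta_j\ge4$, then Bernstein's inequality and Lemma 4.1, applied in the $j$th variable, give

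$$
M_\beta\le C\varepsilon\,2^{\beta_j}\max_{\beta'}M_{\beta'},
$$

where $\beta'$ is obtained from $\beta$ by replacing $\beta_j$ with $0$, $1$, $2$ or $3$. Once $C\varepsilon\le1$, iteration yields

$$
M_\beta\le C\varepsilon\,2^{|\beta|}M\qquad\text{whenever some }\beta_j\ge4 .
$$

In particular $M>0$, since $q$ is entire and nonzero.

Choose $k$ such that $\varepsilon^{|\beta|}|\partial^\beta q(2\pi k)|\ge M/2$ for some $\beta\in\{0,1,2,3\}^d$, and consider the functions

$$
y\mapsto q(2\pi k+2\varepsilon y)/M .
$$

By the bounds on their Taylor coefficients, a subsequence converges locally uniformly, with all derivatives, to a nonzero polynomial $Q$ of degree at most three in each variable. A nonnegative polynomial has even degree in each variable, so $Q\in\mathcal Q$.

For $y\in Y$, the functions vanish and have singular Hessians at the points $\varepsilon^{-1}\arctan(\varepsilon y)$, which tend to $y$. So $Q$ vanishes and has a singular Hessian at every point of $Y$. This contradicts Theorem 3.4(c). □

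The entropy enters through the following observation.

**LEMMA 4.3.** *Let $\phi$ be an entropy for which $(\mathrm I_d)$ fails. Suppose that $0\le q_i\to q$ in $C^2$ near a point $z$, and that*

$$
\inf_{r>0}\ \limsup_{i\to\infty}\int_{|t-z|<r}\chi(q_i)\,dt>0 .
$$

*Then $q(z)=0$, and the Hessian of $q$ at $z$ is singular.*

*Proof.* If $q(z)>0$, the integrands are eventually uniformly bounded near $z$, contrary to the hypothesis. So $q(z)=0$, and the Hessian is positive semidefinite.

Suppose it is definite. For large $i$, the $q_i$ are then uniformly strongly convex on a fixed closed ball about $z$. If $z_i$ minimizes $q_i$ on that ball, we have $q_i(t)\ge a|t-z_i|^2$ there, with $a>0$ independent of $i$. As $\chi$ is decreasing, for small $r$ the integral is at most $\int_{|t|<r}\chi(a|t|^2)\,dt$. This tends to zero with $r$ because $(\mathrm I_d)$ fails, again a contradiction. □

For $z\in X_\varepsilon$, property (a) provides an $L\in\mathcal L$ such that

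$$
\ell_z(t)=L\big(\tan(t_1/2),\dots,\tan(t_d/2)\big)\prod_j\cos(t_j/2)
$$

is nonzero at $z$ and vanishes on $X_\varepsilon\setminus(z+2\pi\mathbb Z^d)$. The function $\ell_z$ has frequencies $\pm\frac12$ in each variable. We use it to show that a periodic array of clusters is determined by its moments. Grids of zeros play a similar role in [di Dio and Kummer, 2021].

**LEMMA 4.4.** *Let $\mu^*$ be counting measure on $\{t\in T\mid nt\in X_\varepsilon\}$. If $\mu$ is a measure with $A_n\mu=A_n\mu^*$, then $\mu=\mu^*$.*

*Proof.* The images of $\mu$ and $\mu^*$ under $t\mapsto nt$ have the same moments of order one. By (b), $\mu$ is carried by the support of $\mu^*$. For $z\in X_\varepsilon$, write $u=t-z/n$ and consider

$$
\ell_z(nt)\prod_j\sin(nu_j/2)\cot(u_j/2).
$$

The $j$th factor in the product has frequencies $-n/2,-n/2+1,\dots,n/2$, so the whole function belongs to $V_n$. It is nonzero at $z/n$ and vanishes at every other atom of $\mu^*$. Hence the two measures have the same mass at $z/n$. □

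We can now prove the lower bound. We allow a bounded weight, which will account for numerators in §5.

**THEOREM 4.5.** *Let $d\ge3$, $n\ge1$ and $R\ge1$, and let $\phi$ be an entropy for which $(\mathrm I_d)$ fails. There is a nonempty open subset of $\operatorname{int}K_n$ containing no point $A_nx$ with*

$$
x=w\,\chi(q)\in L_1(T),\qquad0\le q\in V_{2n-1},\qquad0\le w\le R,\qquad\int_Tw\,dt=1 .
$$

*Proof.* Choose $\varepsilon$ by Proposition 4.2 for $\alpha=2-1/n$, and take $\mu^*$ as in Lemma 4.4. Every neighborhood of $A_n\mu^*$ meets $\operatorname{int}K_n$. So if the result fails, there are densities $x_i=w_i\chi(q_i)$ of the stated form with $A_nx_i\to A_n\mu^*$. Their masses are bounded, and Lemma 4.4 shows that $x_i\,dt\to\mu^*$ weak*.

Since $\chi(\|q_i\|)\le\int x_i\,dt$, we have $\|q_i\|\ge a$ for some $a>0$. Put $\hat q_i=aq_i/\|q_i\|\le q_i$. Along a subsequence, $\hat q_i$ converges to a nonzero nonnegative $q\in V_{2n-1}$.

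Now $x_i\le R\chi(\hat q_i)$, so Lemma 4.3 applies at every atom of $\mu^*$. The function $t\mapsto q(t/n)$ thus belongs to $B_\alpha$, and it vanishes with a singular Hessian at every point of $X_\varepsilon$. This contradicts Proposition 4.2. □

**THEOREM 4.6.** *Let $\phi$ be an entropy, $d\ge3$ and $n\ge1$.*

(i) *If $(\mathrm I_d)$ holds, then $m_\phi(d,n)=n$.*

(ii) *If $(\mathrm I_d)$ fails, then $m_\phi(d,n)\ge2n$.*

(iii) *If $(\mathrm I_d)$ fails and $(\mathrm I_1)$ holds, then $m_\phi(d,n)=2n$.*

*Proof.* Combine the inequality $m_\phi(d,n)\ge n$, Theorem 2.4, and Theorem 4.5 with $w=1$. □

The data in Theorem 4.5 lie near the boundary of $K_n$, and the proof does not say how near as $n$ grows. The next result shows that any factor below two fails even for uniformly nondegenerate data.

**THEOREM 4.7.** *Let $d\ge3$ and $0<\eta<1$, and let $\phi$ be an entropy for which $(\mathrm I_d)$ fails. There is a constant $C=C(\phi,d,\eta)$ with the following property. For every $n\ge1$ there is a continuous $f$ on $T$, with $C^{-1}\le f\le C$, such that $A_nf\ne A_n\chi(q)$ whenever $0\le q\in V_m$, $\chi(q)\in L_1(T)$ and $m\le(2-\eta)n$.*

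*Proof.* Fix $2-\eta<\alpha<2$ and $1<\gamma<\alpha/(2-\eta)$, and choose $\varepsilon$ by Proposition 4.2. In this proof, integrals are over $\mathbb R^d$. Let $\lambda$ be counting measure on $X_\varepsilon$. Choose positive continuous functions $f_i$, of period $2\pi$ in each variable, such that $f_i\,dt\to\lambda$ against continuous functions of compact support.

Call $i$ *matched* if there is a nonnegative $q_i\in B_\alpha$ with the following properties: it has period $2\pi k$ in each variable for some integer $k\ge1$, the function $\chi(q_i)$ is locally integrable, and the Fourier series of $\chi(q_i)-f_i$ has no frequency in $[-\gamma,\gamma]^d$. We claim that some $i$ is not matched.

Suppose all are. After a translation by an element of $2\pi\mathbb Z^d$, each $q_i$ attains its maximum in $[-\pi,\pi]^d$. The means of the $\chi(q_i)$ equal those of the $f_i$ and are bounded, so $\|q_i\|\ge a>0$. Along a subsequence, $\hat q_i=aq_i/\|q_i\|\le q_i$ converges to a nonzero nonnegative $q\in B_\alpha$.

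For each Schwartz function $h$ with spectrum in $[-\gamma,\gamma]^d$, we have

$$
(4.8)\qquad\int h\,\chi(q_i)\,dt=\int hf_i\,dt\ \longrightarrow\ \int h\,d\lambda .
$$

Fix a strictly positive Schwartz function $w\in B_{\gamma-1}$. One is obtained by convolving a Gaussian with the square of a nonzero Schwartz function in $B_{(\gamma-1)/2}$. Taking $h=(1+|t|^2)w$ in (4.8) shows that the measures $w\chi(q_i)\,dt$ are bounded and tight. A subsequence therefore converges, against bounded continuous functions, to a finite measure $\nu$. By (4.8) again,

$$
\int p\,d\nu=\int pw\,d\lambda\qquad\text{for all }p\in B_1 .
$$

Taking $p\in V_1$, and applying (b) to the images of $\nu$ and $w\lambda$ in $T$, we find that $\nu$ is carried by $X_\varepsilon$. For $z\in X_\varepsilon$, the function

$$
p(t)=\ell_z(t)\prod_j\frac{\sin((t_j-z_j)/2)}{t_j-z_j}
$$

lies in $B_1$, is nonzero at $z$, and vanishes on the rest of $X_\varepsilon$. Hence $\nu(\{z\})=w(z)>0$. Since $\chi(q_i)\le\chi(\hat q_i)$, Lemma 4.3 applies to the $\hat q_i$ at every $z\in X_\varepsilon$. This contradicts Proposition 4.2 and proves the claim.

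Fix an unmatched $i$. For all large $n$ there is an integer $k$ with $(2-\eta)n/\alpha\le k\le n/\gamma$. Put $f(t)=f_i(kt)$. If $A_nf=A_n\chi(q)$ with $q$ as in the statement, then $q(t/k)$ would show that $i$ is matched. The bounds on this $f$ do not depend on $n$. For the finitely many remaining $n$, take a positive continuous $f$ with $A_nf$ in the open set of Theorem 4.5, and enlarge $C$. □

## 5. Special cases

In our notation, the constant of [Borwein and Lewis, Thm. 5.5, 1991] is $c=\lim_{s\downarrow0}s\chi(s)$. For the entropies that satisfy their condition $c>0$, we now know the attainment order in every dimension.

**COROLLARY 5.1.** *Let $\phi$ be an entropy for which the limit $c$ exists and $0<c\le\infty$. For all $d\ge1$ and $n\ge1$,*

$$
m_\phi(d,n)=\begin{cases}n,&\text{if }(\mathrm I_d)\text{ holds},\\2n,&\text{otherwise.}\end{cases}
$$

*If also $c<\infty$, the first case occurs exactly when $d\le2$.*

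*Proof.* For small $s$, $\chi(s)$ is at least a positive multiple of $1/s$. So $(\mathrm I_1)$ and $(\mathrm I_2)$ hold. Apply Theorem 2.4(i) for $d\le2$ and Theorem 4.6 for $d\ge3$. If $c<\infty$, then $(\mathrm I_d)$ fails for $d\ge3$. □

The rational covariance extension problem asks for a density $P/Q$ with prescribed moments, where $P$ and $Q$ are nonzero nonnegative trigonometric polynomials. For $d\le2$, a denominator of order $n$ suffices [Ringh, Karlsson, and Lindquist, Cor. 2.3, 2016]. In higher dimensions one might hope to remove the singular part by a good choice of numerator. The next result shows that this cannot be done for all data with numerators of any fixed order, until the order of the denominator has doubled.

**COROLLARY 5.2.** *Let $d\ge3$, $n\ge1$ and $l\ge0$. Every $b\in\operatorname{int}K_n$ equals $A_n(1/Q)$ for some strictly positive $Q\in V_{2n}$. On the other hand, there is a nonempty open subset of $\operatorname{int}K_n$ that contains no point $A_n(P/Q)$, where $P\in V_l$ and $Q\in V_{2n-1}$ are nonzero and nonnegative and $P/Q$ is integrable.*

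*Proof.* Take $\chi(s)=1/s$. The first assertion is Theorem 2.4(ii). For the second, scale $P$ and $Q$ so that $\int P\,dt=1$. The Fourier coefficients of $P$ then have modulus at most one, so $P\le(2l+1)^d$. Apply Theorem 4.5 with $w=P$. □

We end by applying these results to the entropies of at most linear growth listed in [Borwein and Lewis, Examples 5.6, 1991], up to normalization. In each case, "always attained" refers to all $b\in\operatorname{int}K_n$.

*Examples* 5.3.

(i) For Burg's entropy,

$$
\phi(u)=-\log u,\qquad\chi(s)=1/s .
$$

The attainment order is $n$ for $d\le2$ and $2n$ for $d\ge3$.

(ii) For the Bose–Einstein entropy,

$$
\phi(u)=u\log u-(1+u)\log(1+u),\qquad\chi(s)=1/(e^s-1).
$$

The orders are the same as in (i).

(iii) For the power entropies, with $\gamma<1$ and $\gamma\ne0$,

$$
\phi(u)=-u^\gamma/\gamma,\qquad\chi(s)=s^{-\nu},\qquad\nu=1/(1-\gamma).
$$

Here $(\mathrm I_k)$ holds exactly when $\nu\ge k/2$. For $d\ge3$, the attainment order is $n$ if $\nu\ge d/2$, and $2n$ if $\frac12\le\nu<d/2$. For instance, the value for the Hellinger entropy ($\gamma=\frac12$) is always attained up to dimension four, while order $2n$ is needed in every higher dimension.

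(iv) The function $\phi(u)=1/u$ is the case $\nu=\frac12$ of (iii). It has $c=0$, so Corollary 5.1 does not apply. Nevertheless $(\mathrm I_1)$ holds, and the attainment order is $2n$ for all $d\ge3$.

We have not determined the exact order when $(\mathrm I_1)$ fails, or when $d=2$ and $(\mathrm I_2)$ fails. The lower bounds use the product structure of the frequency set, and the densities that realize them are not required to be even.

## REFERENCES

J. M. BORWEIN AND A. S. LEWIS (1991), *Duality relationships for entropy-like minimization problems*, SIAM J. Control Optim., 29, pp. 325–338.

——— (1993), *Partially-finite programming in $L_1$ and the existence of maximum entropy estimates*, SIAM J. Optim., 3, pp. 248–267.

E. BRUGALLÉ, A. DEGTYAREV, I. ITENBERG, AND F. MANGOLTE (2019), *Real algebraic curves with large finite number of real points*, Eur. J. Math., 5, pp. 686–711.

J. P. BURG (1975), *Maximum entropy spectral analysis*, Ph.D. dissertation, Stanford University, Stanford, CA.

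M. D. CHOI AND T. Y. LAM (1977), *Extremal positive semidefinite forms*, Math. Ann., 231, pp. 1–18.

I. CSISZÁR AND F. MATÚŠ (2012), *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities*, Kybernetika, 48, pp. 637–689.

J. A. DE LOERA, J. RAMBAU, AND F. SANTOS (2010), *Triangulations: Structures for Algorithms and Applications*, Springer-Verlag, Berlin.

P. J. DI DIO AND M. KUMMER (2021), *The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions*, Math. Ann., 380; arXiv:1903.00598.

L. E. DUBINS (1962), *On extreme points of convex sets*, J. Math. Anal. Appl., 5, pp. 237–244.

T. T. GEORGIOU (1987), *Realization of power spectra from partial covariance sequences*, IEEE Trans. Acoust. Speech Signal Process., 35, pp. 438–449.

R. E. KALMAN (1981), *Realization of covariance sequences*, in Proc. Toeplitz Memorial Conference, Tel Aviv.

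S. W. LANG AND J. H. MCCLELLAN (1982), *Multidimensional MEM spectral estimation*, IEEE Trans. Acoust. Speech Signal Process., 30, pp. 880–887.

S. M. NIKOL'SKII (1975), *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer-Verlag, Berlin.

B. REZNICK (1978), *Extremal PSD forms with few terms*, Duke Math. J., 45, pp. 363–374.

——— (1989), *Forms derived from the arithmetic-geometric inequality*, Math. Ann., 283, pp. 431–464.

A. RINGH, J. KARLSSON, AND A. LINDQUIST (2016), *Multidimensional rational covariance extension with applications to spectral estimation and image compression*, SIAM J. Control Optim., 54, pp. 1950–1982.

R. S. VARGA (1962), *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ.

O. YA. VIRO (1984), *Gluing of plane real algebraic curves and constructions of curves of degrees 6 and 7*, in Topology (Leningrad, 1982), Lecture Notes in Math. 1060, Springer-Verlag, Berlin, pp. 187–200.

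J. W. WOODS (1976), *Two-dimensional Markov spectral estimation*, IEEE Trans. Inform. Theory, 22, pp. 552–559.

B. ZHU, A. FERRANTE, J. KARLSSON, AND M. ZORZI (2021), *M²-spectral estimation: A flexible approach ensuring rational solutions*, SIAM J. Control Optim., 59; arXiv:2004.14778.

B. ZHU AND M. ZORZI (2023), *A well-posed multidimensional rational covariance and generalized cepstral extension problem*, SIAM J. Control Optim., 61; arXiv:2110.06425.
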